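# Concentration of Haar Wavelet Coefficients via Random Signs

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper gives a short proof of the concentration bound that calibrates the Haar wavelet ambiguity sets of Boskos, Cortés, and Martínez. For i.i.d. samples from a density on a box, the bound controls the $s$th power of the $\ell_s$ error of the empirical coefficients at each scale, where $s\in[1,2]$. We show that it is false as stated for every $s<2$, because its leading constant lacks a dimensional factor. We prove it as stated for $s=2$, and with that factor inserted for all $s\in[1,2]$. The proof averages Hoeffding's scalar lemma over random signs, uses no martingale or bounded-differences inequality, and divides the stated deviation constant by $s$.**

## I. Introduction

A distributionally robust decision is only as reliable as the ambiguity set over which it is optimized. Boskos, Cortés, and Martínez [1] build such sets from the densities whose Haar coefficients are close, scale by scale, to those of a histogram. Their main result [1, Theorem 5.2] specifies radii within which the true coefficients should lie with prescribed confidence. We determine the exponents for which these radii are valid, correct them for the others, and prove the resulting bound from first principles.

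*Literature review:* Expected errors of empirical wavelet coefficients are bounded by Niles-Weed and Berthet [2], on whose work [1] builds. The proofs in [1] are omitted, but the deviation constants match the standard argument for histograms. That argument bounds the expected error, bounds the effect of replacing one sample, and invokes McDiarmid's inequality [3], which rests on a martingale decomposition. It is the simplest earlier route that we know to bounds with these constants. It appears in [4] for the $\ell_1$ norm, in [5] for $\ell_p$ norms, and in the expository note [6].

Our argument is closest to two other ideas. The first is to apply a scalar bound to every sign pattern and take a union bound, as in the Bretagnolle–Huber–Carol inequality [7, Proposition A.6.6] and in [8]. This treats $s=1$, with a larger leading constant. The second is to integrate an exponential moment over an auxiliary random vector, known as the method of mixtures [9] and used with Gaussian vectors for quadratic forms in [10]. Hyperbolic cosines also have a long history in vector concentration [11]. To our knowledge, the comparison in Section IV, which turns a mixture over signs into a bound for every $s\in[1,2]$, is new.

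*Statement of contributions:* We prove a coefficient concentration theorem for all $s\in[1,2]$, sample sizes, confidence levels, and scales (Theorem 5.1). One exponential moment produces both terms of the radius, so it replaces all three steps of the standard argument. For $s=2$, we recover [1, Theorem 5.2] in full (Corollary 5.2). For $s<2$, the original statement cannot be proved, since there are examples in which it fails with probability one (Proposition 6.1). Our leading constant therefore carries an additional dimensional factor, and the same one-dimensional examples show that this constant is optimal within a factor of two.

## II. Preliminaries

Here we fix notation and prove the two scalar facts that we need.

*Notation:* We write $\|\cdot\|_s$ for the $\ell_s$ norm and $[n_1:n_2]$ for the integers from $n_1$ to $n_2$. The domain is $Q:=\prod_{l=1}^d[0,\ell_l]$ with $\ell_l\in\mathbb N$, and $K_0:=\prod_{l=1}^d\ell_l$.

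*Scalar inequalities:* Hoeffding's lemma [12] states that every random variable $\eta$ with values in $[-1,1]$ satisfies
$$\mathbb E\,e^{\theta(\eta-\mathbb E\eta)}\le e^{\theta^2/2},\qquad\theta\in\mathbb R.\tag{1}$$
Indeed, the logarithm of the left side and its derivative vanish at $\theta=0$. Its second derivative is the variance of $\eta$ under an exponentially tilted law, which is at most one.

The second fact is that, for $x\in\mathbb R$ and $y\ge0$,
$$y^2+2y\le x^2\quad\Longrightarrow\quad e^y\le\cosh x.\tag{2}$$
To see this, take $x\ge0$. Since $\sinh x\ge x$,
$$(\ln\cosh x)'=\frac{\sinh x}{\sqrt{1+\sinh^2x}}\ge\frac{x}{\sqrt{1+x^2}}.$$
Integrating gives $\ln\cosh x\ge\sqrt{1+x^2}-1\ge y$.

*Haar wavelets:* Up to a null set, $Q$ is tiled by $K_02^{di}$ half-open dyadic cubes of side $2^{-i}$. The set $\Phi$ of scaling functions consists of the indicators of the unit cubes. Let $\psi^0:=\mathbf 1_{[0,1)}$ and $\psi^1:=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. The set $\Psi_i$ contains one wavelet
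$$x\mapsto2^{di/2}\prod_{l=1}^d\psi^{\epsilon_l}(2^ix_l-k_l)$$
for each such cube, with corner $2^{-i}\boldsymbol k$, and each type $\boldsymbol\epsilon\in\{0,1\}^d\setminus\{\boldsymbol0\}$.

We call $\Phi$ level $0$ and $\Psi_{j-1}$ level $j\ge1$. Grouping by type splits level $j$ into $m_j$ families. Each family has $n_j$ functions with disjoint supports, and these functions divided by $a_j$ take values in an interval of length $b_j$ within $[-1,1]$. The parameters are
$$(m_j,n_j,a_j,b_j):=\begin{cases}(1,\ K_0,\ 1,\ 1),&j=0,\\(2^d-1,\ K_02^{d(j-1)},\ 2^{d(j-1)/2},\ 2),&j\ge1.\end{cases}\tag{3}$$
We use no other property of the Haar system in the upper bounds.

## III. Problem formulation

Let $X_1,\dots,X_N$ be i.i.d. with a density $\rho$ on $Q$. The true coefficient of a basis function $g$ is $\mathbb Eg(X_1)$, and its empirical coefficient is $\frac1N\sum_{i=1}^Ng(X_i)$. Collect the true coefficients of $\Phi$ and $\Psi_j$ in the vectors $\boldsymbol\alpha$ and $\boldsymbol\beta_j$, and mark the empirical ones with hats. For $s\in[1,2]$, $\delta\in(0,1)$, and $j\ge1$, let
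$$f_0:=\|\boldsymbol\alpha-\widehat{\boldsymbol\alpha}\|_s^s,\qquad f_j:=\|\boldsymbol\beta_{j-1}-\widehat{\boldsymbol\beta}_{j-1}\|_s^s,\qquad\tau:=\sqrt{\frac{2\ln(1/\delta)}N}.$$
The assertion of [1, Theorem 5.2] is that, at every level $j$,
$$\mathbb P(f_j\le\varepsilon_j)\ge1-\delta,\qquad\varepsilon_j:=C_jN^{-s/2}+C_j'\tau.\tag{4}$$
In the notation (3), its constants are
$$C_0=\Big(\frac{K_0-1}{K_0}\Big)^{s/2},\qquad C_j=m_j^{s/2}a_j^s\quad(j\ge1),\qquad C_j'=s\,m_ja_j^sb_j^{s-1}\quad(j\ge0).$$
The symbol $K_0$ is not defined in [1], and we read it as the number of scaling functions. The counterexamples at the wavelet levels do not depend on this reading.

*Problem formulation:* Find the exponents $s$ for which (4) holds in general, and give one elementary proof of a bound of this form for all $s\in[1,2]$.

## IV. An exponential moment bound

In this section we treat a single family of functions. The following result is the core of the proof.

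Proposition 4.1: ***(Exponential moment).*** Let $g_1,\dots,g_n$ be measurable functions on $Q$ with $\sum_k|g_k|\le1$, and let
$$z_k:=\frac1N\sum_{i=1}^Ng_k(X_i)-\mathbb Eg_k(X_1).$$
Assume that $|z_k|\le b$ for all $k$ and some constant $b>0$. For $s\in[1,2]$, set $M:=n^{1-s/2}N^{-s/2}$ and $L:=b^{s-1}$. Then
$$\mathbb E\,e^{w(\|z\|_s^s-M)}\le e^{w^2L^2/(2N)}\qquad\text{for all }w>0.\tag{5}$$

*Proof:* For each $\sigma\in\{-1,1\}^n$, the function $\sum_k\sigma_kg_k$ takes values in $[-1,1]$. Independence and (1) with $\theta=\lambda/N$ give $\mathbb E\,e^{\lambda\sigma^\top z}\le e^{\lambda^2/(2N)}$ for every $\lambda\in\mathbb R$. Averaging over the $2^n$ choices of $\sigma$ yields
$$\mathbb E\prod_{k=1}^n\cosh(\lambda z_k)\le e^{\lambda^2/(2N)}.\tag{6}$$

We now compare each factor with an exponential. The concave function $v\mapsto v^{s/2}$ lies below its tangent at $v=1/(nN)$. Hence
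$$|z_k|^s\le c+Az_k^2,\qquad c:=\Big(1-\frac s2\Big)\frac Mn,\qquad A:=\frac s2NM.$$
Thus $h_k:=\max\{|z_k|^s-c,0\}$ satisfies both $h_k\le Az_k^2$ and $h_k\le|z_k|^s\le L|z_k|$. Choosing $\lambda^2:=w^2L^2+2wA$, we get
$$(wh_k)^2+2wh_k\le(\lambda z_k)^2,$$
so $e^{wh_k}\le\cosh(\lambda z_k)$ by (2). Multiplying over $k$ and using (6),
$$\mathbb E\,e^{w(\|z\|_s^s-nc)}\le\mathbb E\prod_{k=1}^ne^{wh_k}\le e^{w^2L^2/(2N)+wA/N}.$$
This is (5), because $nc+A/N=M$. ∎

For $s=2$ we have $c=0$ and $A=1$, and the argument is the single chain
$$\mathbb E\,e^{w\|z\|_2^2}\le\mathbb E\prod_k\cosh(\lambda z_k)\le e^{\lambda^2/(2N)},\qquad\lambda^2=w^2b^2+2w.$$

## V. Probabilistic guarantees

Here we convert (5) into ambiguity radii. Note that $m_jn_j$ is the number of coefficients at level $j$.

Theorem 5.1: ***(Coefficient concentration).*** For every density $\rho$ on $Q$ and all $N\ge1$, $s\in[1,2]$, $\delta\in(0,1)$, and $j\ge0$,
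$$\mathbb P(f_j\le\widetilde\varepsilon_j)\ge1-\delta,\qquad\widetilde\varepsilon_j:=\widetilde C_jN^{-s/2}+\frac{C_j'}s\,\tau,$$
where $\widetilde C_0:=K_0^{1-s/2}$ and $\widetilde C_j:=(m_jn_j)^{1-s/2}C_j$ for $j\ge1$.

*Proof:* After division by $a_j$, each of the $m_j$ families at level $j$ satisfies the assumptions of Proposition 4.1 with $n=n_j$ and $b=b_j$. With the corresponding $M$ and $L$,
$$\widetilde\varepsilon_j=m_ja_j^s(M+L\tau).\tag{7}$$
The variable $F:=f_j/(m_ja_j^s)$ is the average of $\|z\|_s^s$ over these families. By convexity of the exponential, (5) also holds with $F$ in place of $\|z\|_s^s$. Markov's inequality with $w:=N\tau/L$ then gives
$$\mathbb P(F>M+L\tau)\le e^{w^2L^2/(2N)-wL\tau}=e^{-N\tau^2/2}=\delta.\qquad∎$$

We next recover the radii of [1], with their exact constants.

Corollary 5.2: ***(Validity of the original radii).*** The bound (4) holds in each of the following cases:

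(i) $n_j^{1-s/2}N^{-s/2}\le(s-1)\tau$, which for fixed $s>1$, $Q$, $j$, and $\delta$ is true for all large $N$;

(ii) $s=2$, with no restriction on $N$, $\delta$, $j$, or $\rho$.

*Proof:* In case (i), $M\le(s-1)L\tau$ because $L\ge1$. Then (7) gives $\widetilde\varepsilon_j\le C_j'\tau\le\varepsilon_j$.

Let $s=2$. For $j\ge1$ we have $\widetilde C_j=C_j$, so $\widetilde\varepsilon_j\le\varepsilon_j$. For $j=0$ and $\tau\ge1/N$, case (i) applies.

It remains to treat $j=0$ and $\tau<1/N$. Then $\ln(1/\delta)=N\tau^2/2<1/2$, and hence $1/\delta\le1+N\tau^2$. The $\alpha_k$ are $K_0$ probabilities that sum to one, so
$$\mathbb Ef_0=\frac1N\Big(1-\sum_k\alpha_k^2\Big)\le\frac{C_0}N.$$
By Markov's inequality, with probability at least $1-\delta$,
$$f_0\le\frac{\mathbb Ef_0}\delta\le\frac{C_0}N+\tau^2\le\varepsilon_0.\qquad∎$$

A union bound, as in [1, Corollary 5.3], gives the guarantee needed for the whole ambiguity set.

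Corollary 5.3: ***(Guarantees at all scales).*** Let $s\in[1,2]$, $\delta\in(0,1)$, and $J\ge0$, and evaluate the radii at $\delta/(J+1)$. With probability at least $1-\delta$, we have $f_j\le\widetilde\varepsilon_j$ for all $j\in[0:J]$. For $s=2$, the same holds with $\varepsilon_j$.

Remark 5.4: ***(Comparison with bounded differences).*** Theorem 5.1 needs no estimate of $\mathbb Ef_j$, no sensitivity analysis of $f_j$, and no conditioning on samples. A variance is computed only in Corollary 5.2, to recover the factor $(K_0-1)/K_0$ when the confidence $1-\delta$ is below $1-e^{-1/(2N)}$.

For $s<2$, the standard argument leads to the same leading constants $\widetilde C_j$ at all wavelet levels. At level zero it gives $C_0\widetilde C_0$, which is smaller than ours by a factor of at most two when $K_0\ge2$. (When $K_0=1$, $f_0$ vanishes.) Our deviation constant is $C_j'/s$ in place of $C_j'$ at every level. □

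## VI. Necessity of the dimensional factor

To show that (4) must be corrected for $s<2$, take $d=1$, let $N$ be a power of two, and put $n:=2N$. We consider one example for the scaling functions and one for the wavelets:

- Let $j=0$, $Q=[0,n]$, and let $\rho$ be uniform.
- Let $2^{j-1}=n$, $Q=[0,1]$, and let $\rho$ equal $2$ on the left half and $0$ on the right half of each dyadic interval of length $1/n$.

Proposition 6.1: ***(Failure of the original radii).*** In both examples, with probability one,
$$f_j\ge a_j^s(2N)^{1-s}=2^{-s/2}\,\widetilde C_jN^{-s/2}.\tag{8}$$
Consequently, $\mathbb P(f_j\le\varepsilon_j)=0$ in each of the following cases:

(i) $s\in[1,2)$, $N$ is large enough, and $\delta$ is close enough to one, depending on $N$;

(ii) $s\in[1,3/2)$, $\delta\in(0,1)$ is arbitrary, and $N$ is large enough.

*Proof:* In both examples, $m_j=1$ and $n_j=n$. After division by $a_j$, every true coefficient equals $1/(2N)$, whereas every empirical coefficient is an integer multiple of $1/N$. Each of the $2N$ normalized errors is therefore at least $1/(2N)$ in absolute value, which gives (8).

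On the other hand, $\varepsilon_j\le a_j^s(N^{-s/2}+4\tau)$. For $s<2$ and large $N$, we have $(2N)^{1-s}>N^{-s/2}$. Since $\tau\to0$ as $\delta\to1$, this proves (i). For $s<3/2$ and fixed $\delta$, we have $N^{-s/2}+4\tau=O(N^{-1/2})=o(N^{1-s})$, which proves (ii). ∎

For instance, with $s=1$, $N=128$, and nominal confidence $95\%$, we get $f_j\ge a_j$ almost surely, while $\varepsilon_j<0.31\,a_j$.

Letting $\delta\to1$ in (8) also shows that, in these examples, a radius $CN^{-s/2}+C'\tau$ that is valid for all $\delta$ must have $C\ge\widetilde C_j/2$. Finally, (8) contradicts the bound $\mathbb Ef_j\le C_jN^{-s/2}$ of [1, Proposition 5.1] for every $s<2$, once $N$ is large.

## VII. Conclusions

We have derived concentration of empirical Haar coefficients from an average over signs and two scalar inequalities. The radii of [1, Theorem 5.2] are valid in general exactly when $s=2$. For $s\in[1,2)$, Theorem 5.1 supplies valid radii by inserting a dimensional factor in the leading term. We have not examined the Wasserstein estimate of [1, Proposition 6.1]. Since Proposition 4.1 only needs a pointwise bound on $\sum_k|g_k|$, a natural next step is to work out the radii for other compactly supported wavelets.

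## References

[1] D. Boskos, J. Cortés, and S. Martínez, "Distributionally robust optimization via Haar wavelet ambiguity sets," in *IEEE Conf. on Decision and Control*, 2022.

[2] J. Niles-Weed and Q. Berthet, "Minimax estimation of smooth densities in Wasserstein distance," *arXiv preprint arXiv:1902.01778*, 2019.

[3] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989, pp. 148–188.

[4] D. Berend and A. Kontorovich, "On the convergence of the empirical distribution," *arXiv preprint arXiv:1205.6711*, 2012.

[5] B. Waggoner, "$\ell_p$ testing and learning of discrete distributions," *arXiv preprint arXiv:1412.2314*, 2014.

[6] C. L. Canonne, "A short note on learning discrete distributions," *arXiv preprint arXiv:2002.11457*, 2020.

[7] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

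[8] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Inequalities for the $L_1$ deviation of the empirical distribution," Hewlett-Packard Laboratories, Tech. Rep., 2003.

[9] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws," *Annals of Probability*, vol. 32, no. 3, pp. 1902–1933, 2004.

[10] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electronic Communications in Probability*, vol. 17, no. 52, pp. 1–6, 2012.

[11] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, no. 4, pp. 1679–1706, 1994.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
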